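# A Short Proof of the Regret Bound for Unimodal Multinomial Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A millimeter-wave (mmWave) transmitter with several beam codebooks must learn which one best trades beamforming gain against training time. Zhang, Basu, Shakkottai and Heath modeled this task as a unimodal bandit with weighted multinomial rewards. They showed that a leader-based Thompson Sampling algorithm incurs logarithmic regret only on the neighbors of the best codebook. We give a short, self-contained proof of their theorem, with the same algorithm and the same leading constant. A likelihood-ratio computation on a shrunken copy of the simplex replaces the sharp Dirichlet tail estimates. A self-bounding inequality replaces the separate analysis of suboptimal leaders.

**KEYWORDS:** codebook selection, multi-armed bandit, Thompson sampling, unimodality, Dirichlet posterior

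## 1 INTRODUCTION

Directional mmWave links spend part of every time slot searching for a good beam. Narrow beams support higher rates but take longer to sweep, so throughput often rises and then falls as the beams get narrower. Zhang et al. [16] designed Unimodal Weighted Multinomial Thompson Sampling (UWMTS) to exploit this shape. It runs Thompson Sampling (TS) only around the *leader*, the codebook with the best empirical throughput. Their main result [16, Theorem 11] says that at most two codebooks contribute to the logarithmic term of the regret.

Their proof combines two substantial analyses. The Dirichlet tail bounds of Riou and Honda [11] control the time a good arm needs to recover from unlucky observations. The framework of Trinh et al. [13] controls the time a suboptimal arm spends as leader. In this paper we prove the theorem without either. **The two simplifications are as follows.**

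(1) **Posterior Analysis:** We compare each parameter that underestimates an arm with a mixture of that parameter and the true one. The expected likelihood ratio factorizes over the observations, and a one-line identity shows that each factor is below one. This bounds the recovery time without Stirling's formula and without case distinctions on the empirical distribution (Lemma 4).

(2) **Leader Analysis:** We prove the usual logarithmic bound with the horizon replaced by $\lambda$, the expected number of sampling slots under a given leader (Lemma 7). For the optimal leader this gives the leading term. For any other leader it gives $\lambda\le c\,(1+\log(1+\lambda))$, so $\lambda$ is bounded.

Beyond elementary probability, we use only the inequalities of Hoeffding and Pinsker and the lower semicontinuity of the Kullback–Leibler (KL) divergence.

## 2 SYSTEM MODEL

We use the model of [16]. In slot $t$ the transmitter selects a codebook, or *arm*, $I(t)\in\{1,\dots,K\}$. Sweeping it reveals the highest supportable rate level $m\in\{0,\dots,M\}$. The normalized rates of these levels are $0=r_0<r_1<\dots<r_M=1$.

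Under arm $k$ the level has an unknown distribution $\mathbf p_k$, independently across slots. Some entries of $\mathbf p_k$ may be zero. A known fraction $C_k\in(0,1]$ of the slot remains for data, so the reward is $C_kr_m$.

## 3 PROBLEM STATEMENT

### 3.1 Rewards and regret

Let $\mathbf s_k=C_k\mathbf r$ be the vector of possible rewards of arm $k$, and let $\mu_k=\mathbf s_k^{\mathrm T}\mathbf p_k$ be its mean. With $\mu^*=\max_k\mu_k$, the regret is

$$R(T)=\mathbb E\sum_{t=1}^T\big(\mu^*-\mu_{I(t)}\big).$$

We write $\mathcal P$ for the problem parameters $\mathbf r$, $(\mathbf p_k)$ and $(C_k)$.

### 3.2 Structure among codebooks

**Assumption 1** (Unimodality). *There is an arm $k^*$ with $\mu_1<\dots<\mu_{k^*}>\dots>\mu_K$.*

This is Assumption 3 of [16], with "increasing" and "decreasing" read strictly, as in [13]. Remark 8 explains why this reading is needed. The neighbors of $k$ form the set $\mathcal N_k=\{k-1,k+1\}\cap\{1,\dots,K\}$, and $\mathcal N_k^+=\mathcal N_k\cup\{k\}$.

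## 4 ALGORITHM AND REGRET GUARANTEE

### 4.1 Notations

Let $\Delta$ be the simplex of distributions on $\{0,\dots,M\}$, and define

$$\mathcal K_{\inf}(\mathbf p,\nu\,|\,\mathbf s)=\inf\{\mathrm{KL}(\mathbf p,\mathbf q):\mathbf q\in\Delta,\ \mathbf s^{\mathrm T}\mathbf q>\nu\},$$

with $\inf\emptyset=\infty$ and $1/\infty=0$. Rewards lie in $[0,1]$, so $|\mathbf s_k^{\mathrm T}(\mathbf p-\mathbf q)|\le\|\mathbf p-\mathbf q\|_1$. Pinsker's inequality, $\mathrm{KL}(\mathbf p,\mathbf q)\ge\frac12\|\mathbf p-\mathbf q\|_1^2$, then shows that $\mathcal K_{\inf}(\mathbf p_k,\nu\,|\,\mathbf s_k)>0$ whenever $\nu>\mu_k$.

We draw the levels of each arm in advance as an i.i.d. sequence, whose $n$-th term is revealed at the $n$-th play. Let $\hat{\mathbf p}_{k,n}$ be the empirical distribution of the first $n$ levels of arm $k$. The corresponding posterior is $\Pi_{k,n}=\mathrm{Dir}(\mathbf 1+n\hat{\mathbf p}_{k,n})$. Let $N_k(t)$ be the number of plays of $k$ *before* slot $t$.

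### 4.2 Unimodal Thompson Sampling

**Algorithm 1** (UWMTS [16, Algorithm 4]). The input is an integer $\gamma\ge2$. Play each arm once. Then, in each slot $t>K$:

1. Choose a leader $L(t)$ maximizing the empirical mean $\mathbf s_k^{\mathrm T}\hat{\mathbf p}_{k,N_k(t)}$, with any tie-breaking rule.
2. If the number of slots led by this arm, including slot $t$, is a multiple of $\gamma$, play the leader.
3. Otherwise, draw $\mathbf d_a(t)\sim\Pi_{a,N_a(t)}$ independently for $a\in\mathcal N^+_{L(t)}$. Play the arm with the largest sample $\theta_a(t)=\mathbf s_a^{\mathrm T}\mathbf d_a(t)$.

**Theorem 2** ([16, Theorem 11]). *Under Assumption 1, for every integer $\gamma\ge2$ and every $\epsilon_0>0$, there is a constant $U(\mathcal P,\epsilon_0,\gamma)$ such that UWMTS satisfies, for all $T\ge1$,*

$$R(T)\le\sum_{a\in\mathcal N_{k^*}}\frac{(1+\epsilon_0)(\mu^*-\mu_a)}{\mathcal K_{\inf}(\mathbf p_a,\mu^*\,|\,C_a\mathbf r)}\log T+U(\mathcal P,\epsilon_0,\gamma).$$

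## 5 PROOF OF THE REGRET GUARANTEE

In this section we first study the posterior of one arm, then count plays under a fixed leader, and finally sum over leaders. Constants in $O(\cdot)$ never depend on $T$.

### 5.1 Posterior of a single arm

Fix an arm and drop its index. Let $X_1,\dots,X_n$ be its first $n$ levels, and let $d\mathbf q$ be the uniform probability measure on $\Delta$. With respect to this measure, $\Pi_n$ has density $f_n(\mathbf q)\propto\prod_{i\le n}q_{X_i}$.

The first lemma is the device that Blum and Kalai [5] used to analyze universal portfolios.

**Lemma 3.** *For all $\mathbf u\in\Delta$ and $\eta\in(0,1)$,*

$$\Pi_n\big((1-\eta)\mathbf u+\eta\Delta\big)\ge\eta^M(1-\eta)^nf_n(\mathbf u).$$

*Proof.* The set has uniform measure $\eta^M$. Each of its points is coordinatewise at least $(1-\eta)\mathbf u$, so the density there is at least $(1-\eta)^nf_n(\mathbf u)$. □

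The key estimate concerns the posterior odds of underestimating the mean:

$$\rho_n(\epsilon)=\frac{\Pi_n(\mathbf s^{\mathrm T}\mathbf q\le\mu-\epsilon)}{\Pi_n(\mathbf s^{\mathrm T}\mathbf q>\mu-\epsilon)}.$$

**Lemma 4.** *For $\epsilon\in(0,1]$ and $\eta=\epsilon^3/8$, we have $\mathbb E\,\rho_n(\epsilon)\le\eta^{-M}e^{-\eta n}$.*

*Proof.* Let $B=\{\mathbf q:\mathbf s^{\mathrm T}\mathbf q\le\mu-\epsilon\}$ and $\delta=\epsilon/2$. Almost every $\mathbf q\in B$ has positive coordinates. For such $\mathbf q$, put $\mathbf u=\mathbf u(\mathbf q)=(1-\delta)\mathbf p+\delta\mathbf q$.

Every point of $(1-\eta)\mathbf u+\eta\Delta$ has mean at least $\mu-\delta-\eta>\mu-\epsilon$, so it lies outside $B$. Lemma 3 gives $\Pi_n(B^c)\ge\eta^M(1-\eta)^nf_n(\mathbf u(\mathbf q))$ for each such $\mathbf q$. Therefore

$$\rho_n(\epsilon)=\int_B\frac{f_n(\mathbf q)}{\Pi_n(B^c)}\,d\mathbf q\le\eta^{-M}(1-\eta)^{-n}\int_B\prod_{i=1}^n\frac{q_{X_i}}{u_{X_i}}\,d\mathbf q.\tag{1}$$

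For fixed $\mathbf q$, the factors in the product are i.i.d. Since $\mathbf p=\mathbf u+\delta(\mathbf p-\mathbf q)$ and $\mathbf q=\mathbf u-(1-\delta)(\mathbf p-\mathbf q)$, each has expectation

$$\sum_m\frac{p_mq_m}{u_m}=1-\delta(1-\delta)\sum_m\frac{(p_m-q_m)^2}{u_m}.$$

By Cauchy–Schwarz, the last sum is at least $\|\mathbf p-\mathbf q\|_1^2\ge\epsilon^2$. As $\delta(1-\delta)\ge\epsilon/4$, the expectation is at most $1-2\eta\le(1-\eta)^2$. Taking expectations in (1) gives $\mathbb E\,\rho_n(\epsilon)\le\eta^{-M}(1-\eta)^n$. □

Lemma 3 also yields the familiar bound on overestimation (cf. [11]).

**Lemma 5.** *Let $\nu>\mu$ and $0<\kappa<\mathcal K_{\inf}(\mathbf p,\nu\,|\,\mathbf s)$. There are $\epsilon\in(0,1]$ and $A<\infty$ such that, for all $n\ge1$,*

$$\|\hat{\mathbf p}_n-\mathbf p\|_1<\epsilon\quad\Longrightarrow\quad\Pi_n(\mathbf s^{\mathrm T}\mathbf q>\nu-\epsilon)\le Ae^{-\kappa n}.$$

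*Proof.* Write $\mathcal K=\mathcal K_{\inf}(\mathbf p,\nu\,|\,\mathbf s)$, and let $\mathbf e$ be the point mass at level $M$. We first check that $\mathbf s^{\mathrm T}\mathbf q\ge\nu$ implies $\mathrm{KL}(\mathbf p,\mathbf q)\ge\mathcal K$. If $\mathbf q=\mathbf e$, the divergence is infinite because $\mathbf p\ne\mathbf q$. Otherwise $(1-x)\mathbf q+x\mathbf e$ has mean above $\nu$ for $x\in(0,1)$. Thus $\mathcal K\le\mathrm{KL}(\mathbf p,\mathbf q)-\log(1-x)$, and we let $x\to0$.

Choose $\eta\in(0,1)$ with $\kappa'=\kappa-\log(1-\eta)<\mathcal K$. The set $\{(\mathbf u,\mathbf q):\mathrm{KL}(\mathbf u,\mathbf q)\le\kappa'\}$ is compact by lower semicontinuity. By the previous paragraph, the continuous function $\max\{\|\mathbf u-\mathbf p\|_1,\ \nu-\mathbf s^{\mathrm T}\mathbf q\}$ is positive on this set. It is therefore at least some $\epsilon\in(0,1]$ there.

So if $\|\hat{\mathbf p}_n-\mathbf p\|_1<\epsilon$ and $\mathbf s^{\mathrm T}\mathbf q>\nu-\epsilon$, then $\mathrm{KL}(\hat{\mathbf p}_n,\mathbf q)>\kappa'$. Lemma 3 implies $f_n\le\eta^{-M}(1-\eta)^{-n}$ everywhere, whence

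$$f_n(\mathbf q)=f_n(\hat{\mathbf p}_n)\,e^{-n\mathrm{KL}(\hat{\mathbf p}_n,\mathbf q)}\le\eta^{-M}e^{-\kappa n}.$$

Integrating over these $\mathbf q$ proves the claim with $A=\eta^{-M}$. □

### 5.2 Plays under a fixed leader

Let $\mathcal T_k$ be the set of slots $t\le T$ in which $k$ leads and samples are drawn. Define the deterministic quantities

$$\lambda_k=\mathbb E|\mathcal T_k|,\qquad\lambda_{k,a}=\mathbb E\,\#\{t\in\mathcal T_k:I(t)=a\}.$$

Let $\mathbb P_t$ denote probability conditional on the history up to and including the choice of $L(t)$. This history determines whether $t\in\mathcal T_k$.

Call arm $a$ *$\epsilon$-inaccurate* in slot $t>K$ if $\|\hat{\mathbf p}_{a,N_a(t)}-\mathbf p_a\|_1\ge\epsilon$. Each value of $N_a(t)$ occurs in at most one slot where $a$ is played. By step 2 of the algorithm, it occurs in at most $\gamma$ slots where $a$ leads. Hoeffding's inequality, applied to each coordinate, thus gives

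$$\mathbb E\,\#\{t:a\text{ is played or leads, and is }\epsilon\text{-inaccurate}\}\le(1+\gamma)\sum_{n\ge1}2(M+1)e^{-2n\epsilon^2/(M+1)^2}=O(1).\tag{2}$$

The next lemma combines Lemma 4 with the comparison argument of Agrawal and Goyal [1].

**Lemma 6.** *Let $j\in\mathcal N_k^+$, and let $\epsilon_n$ be either a constant in $(0,1]$ or $n^{-1/4}$. Call $t\in\mathcal T_k$ low if every sample drawn in slot $t$ is at most $\mu_j-\epsilon_{N_j(t)}$. The expected number of low slots is $O(1)$.*

*Proof.* Let $t\in\mathcal T_k$ and $n=N_j(t)$. Put $g=\mathbb P_t(\theta_j(t)>\mu_j-\epsilon_n)$, and let $w$ be the $\mathbb P_t$-probability that all other samples are at most $\mu_j-\epsilon_n$. By independence, $\mathbb P_t(t\text{ is low})=(1-g)w$ and $\mathbb P_t(I(t)=j)\ge gw$. Writing $\rho_{j,n}$ for the odds of arm $j$, we get

$$\mathbb P_t(t\text{ is low})\le\rho_{j,n}(\epsilon_n)\,\mathbb P_t(I(t)=j).$$

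Sum over $t$ and take expectations. Each $n$ occurs at most once with $I(t)=j$, so by Lemma 4 the expected number of low slots is at most

$$\sum_{n\ge1}\mathbb E\,\rho_{j,n}(\epsilon_n)\le\sum_{n\ge1}(8/\epsilon_n^3)^Me^{-n\epsilon_n^3/8}<\infty.\qquad\square$$

**Lemma 7.** *Let $a,j\in\mathcal N_k^+$ with $\mu_a<\mu_j$, and let $0<\kappa<\mathcal K_{\inf}(\mathbf p_a,\mu_j\,|\,\mathbf s_a)$. Then*

$$\lambda_{k,a}\le\kappa^{-1}\log(1+\lambda_k)+O(1).$$

*Proof.* Take $\epsilon$ and $A$ from Lemma 5 for arm $a$ and $\nu=\mu_j$. Put $n_0=\kappa^{-1}\log(1+\lambda_k)$. Every play of $a$ in $\mathcal T_k$ falls into one of four classes.

- $N_a(t)\le n_0$. There are at most $n_0$ such plays, because $N_a(t)\ge1$.
- Arm $a$ is $\epsilon$-inaccurate. The expected number is $O(1)$ by (2).
- $\theta_a(t)\le\mu_j-\epsilon$. Since $a$ has the largest sample, the slot is low. The expected number is $O(1)$ by Lemma 6.
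- None of the above. By Lemma 5, this has $\mathbb P_t$-probability at most $Ae^{-\kappa n_0}=A/(1+\lambda_k)$ in each slot of $\mathcal T_k$. The expected number is at most $A\lambda_k/(1+\lambda_k)\le A$. □

### 5.3 Proof of Theorem 2

Since $\gamma\ge2$, arm $k$ leads in at most $2|\mathcal T_k|$ slots up to time $T$. Forced plays of $k^*$ cost nothing, and every other slot costs at most one. Hence

$$R(T)\le K+2\sum_{k\ne k^*}\lambda_k+\sum_{a\in\mathcal N_{k^*}}(\mu^*-\mu_a)\,\lambda_{k^*,a}.\tag{3}$$

**Suboptimal leaders.** Let $k\ne k^*$, and let $j$ be its neighbor in the direction of $k^*$. By Assumption 1, $j$ is the unique best arm in $\mathcal N_k^+$.

When $k$ leads, its empirical mean is at least that of $j$, so one of these two arms is $\frac12(\mu_j-\mu_k)$-inaccurate. Applying (2) to the leader $k$ and to the played arm $j$ gives $\lambda_{k,j}=O(1)$. Lemma 7 covers every other arm of $\mathcal N_k^+$. Adding these bounds,

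$$\lambda_k=\sum_{a\in\mathcal N_k^+}\lambda_{k,a}\le c\,\big(1+\log(1+\lambda_k)\big),$$

with $c$ independent of $T$. Since $\lambda_k\le T$ is finite, this forces $\lambda_k=O(1)$.

**The optimal leader.** Let $a\in\mathcal N_{k^*}$ and $\mathcal K_a=\mathcal K_{\inf}(\mathbf p_a,\mu^*\,|\,\mathbf s_a)$. If $\mathcal K_a<\infty$, apply Lemma 7 with $j=k=k^*$ and $\kappa=\mathcal K_a/(1+\epsilon_0)$. As $1+\lambda_{k^*}\le T$,

$$\lambda_{k^*,a}\le\frac{1+\epsilon_0}{\mathcal K_a}\log T+O(1).\tag{4}$$

**The degenerate case $\mathcal K_a=\infty$.** Here (4) asserts that $\lambda_{k^*,a}=O(1)$, which we now verify. We have $C_a\le\mu^*$, since otherwise some $\mathbf q$ with positive coordinates would have mean above $\mu^*$. Because $\mu_a<\mu^*$, there is a level $m$ with probability $p>0$ under arm $a$ and with $b=\mu^*-C_ar_m>0$. Let $D$ be coordinate $m$ of $\mathbf d_a(t)$. No reward of arm $a$ exceeds $\mu^*$, so $\mu^*-\theta_a(t)\ge bD$.

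Write $n=N_a(t)$, and let $h$ be the number of these $n$ observations that equal $m$. By (2), only $O(1)$ plays of $a$ in expectation have $h<4+np/2$. When $h\ge4+np/2$, the variable $D\sim\mathrm{Beta}(h+1,n-h+M)$ satisfies

$$\mathbb E_t\,D^{-5}=\prod_{i=0}^4\frac{n+M-i}{h-i}\le\Big(\frac{2(M+1)}{p}\Big)^5.$$

In such slots, Markov's inequality gives

$$\mathbb P_t\big(\theta_a(t)>\mu^*-N_{k^*}(t)^{-1/4}\big)=O\big(N_{k^*}(t)^{-5/4}\big).$$

Each value of $N_{k^*}(t)$ occurs at most $\gamma$ times in $\mathcal T_{k^*}$, so these probabilities sum to $O(1)$. Every remaining play of $a$ in $\mathcal T_{k^*}$ occurs in a slot that is low for $j=k^*$ and the second sequence of Lemma 6. Thus (4) holds in this case too.

Substituting (4) and $\lambda_k=O(1)$ for $k\neq k^*$ into (3) proves the theorem. All constants depend only on $\mathcal P$, $\epsilon_0$ and $\gamma$. □

### 5.4 Discussion of the hypotheses

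**Remark 8.** Display (7) of [16] is written with weak inequalities, and that paper also mentions the variant $\gamma=\infty$. With tie-breaking left unspecified, the theorem extends to neither case. Take $\mathbf r=(0,\frac12,1)$, $(C_1,C_2,C_3)=(1,0.8,0.4)$, $\mathbf p_1=(\frac12,0,\frac12)$ and $\mathbf p_2=(0,1,0)$. Break leader ties toward the larger index.

- *Equal means.* If $\mathbf p_3=(0,0,1)$, the means are $(0.5,0.4,0.4)$. With probability $\frac12$ the first reward of arm 1 is zero. Arm 3 then leads forever, and the regret is linear.
- *No forced plays.* If $\mathbf p_3=\mathbf p_1$ and $\gamma=\infty$, the means are $(0.5,0.4,0.2)$. With probability $\frac14$ the first rewards are $(0,0.4,0.4)$, and arm 3 leads until it is played again. After $n$ plays of arm 2, arm 3 can win only if $Z\le2Y$, for independent $Z\sim\mathrm{Beta}(2,2)$ and $Y\sim\mathrm{Beta}(1,n+2)$. This probability is below one and at most $12\,\mathbb EY^2=O(n^{-2})$. So with positive probability arm 2 is played forever, and the regret is again linear.

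## 6 RELATED WORK

**(1) Unimodal bandits:** The leader mechanism and the split by leader in (3) come from Combes and Proutiere [8], who also use counting bounds like (2). Paladino et al. [10] introduced the TS version. Trinh et al. [13] proved its optimality for Bernoulli arms and integer $\gamma\ge2$. To handle a suboptimal leader, they adapt an argument of Kaufmann et al. [9] and show that a best neighbor is rarely played fewer than $\ell^b$ times by the leader's $\ell$-th slot, for some $b\in(0,1)$. Lemma 7 removes the need for any such lower bound.

Theorem 2 is due to Zhang et al. [16], who carry that framework over to multinomial arms. Their full proof is in a separate supplement that we have not consulted, so our comparison rests on the outline in their Section 4.4 and on [13]. Yang et al. [15] study Bernoulli and Gaussian variants without forced plays. Wang [14] obtains almost-sure unimodal guarantees for a different algorithm, based on profile likelihood.

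**(2) Dirichlet posteriors:** Multinomial TS is due to Riou and Honda [11]. The four classes in Lemma 7 follow the standard decomposition of [1, 11], with $1+\lambda_k$ in place of $T$. The analysis in [11] and its risk-aware extensions [2, 7] bound the recovery time through upper and lower Dirichlet tail estimates conditional on the empirical distribution. Lemma 4 instead averages over the data at a fixed parameter, where independence applies directly.

Belomestny et al. [4] prove much sharper tail estimates than we need. Baudry et al. [3] obtain a simpler analysis by modifying the sampling rule. Chang [6] uses the tail bounds of [7] to treat rewards with densities.

**(3) Borrowed techniques:** Lemma 3 is the shrunken-simplex argument of Blum and Kalai [5]. The reduction to posterior odds in Lemma 6 is that of Agrawal and Goyal [1]. Bounding a posterior's denominator by the contribution of a small neighborhood is classical in Bayesian consistency [12]. Our contributions are the mixture comparison in Lemma 4 and the self-bounding treatment of leaders.

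## 7 CONCLUSIONS

We have proved the UWMTS regret bound from one elementary volume estimate and one counting inequality that serves for every leader. The proof covers all integers $\gamma\ge2$, distributions without full support, and neighbors with infinite $\mathcal K_{\inf}$. As in the original statement, the additive constant is left unspecified, and we have not tried to make it small.
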